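# Pontryagin's Principles for Semilinear Parabolic Equations with Integrable Data and Unbounded States.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove pointwise Pontryagin principles for distributed, boundary and initial controls of a semilinear parabolic equation whose data are only integrable. The optimal state may be unbounded. The nonlinearities are locally Lipschitz in the state and may grow arbitrarily fast, and finitely many integral constraints are allowed. Along the optimal control we assume that the nonlinearities have integrable Lipschitz constants on bounded sets of states. Within bounded distance of the optimal state we also assume a lower bound on their slopes and an integrable Lipschitz constant for the cost and constraint integrands. A counterexample shows that the first assumption cannot be relaxed from $L^1$ to weak $L^1$.

**Keywords.** Optimal control, semilinear parabolic equations, Pontryagin's minimum principle, $L^1$ data, unbounded states, nonsmooth nonlinearities.

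## 1 Introduction.

This paper deals with optimality conditions for semilinear parabolic equations controlled in the domain, on the boundary and through the initial condition. Raymond and Zidani [18, Theorem 2.1] obtained three decoupled Pontryagin principles for such problems. They take distributed controls in $L^q$ with $q>N/2+1$, boundary controls in $L^r$ with $r>N+1$, and bounded initial controls. These restrictions make the state bounded. We show that the three principles remain true when all three spaces are replaced by $L^1$, with no growth condition on the nonlinearities (Theorem 2.1). We keep a lower bound on the slopes of the nonlinearities, and we need an integrability condition on the slope of the cost near the optimal state. Both follow from the hypotheses of [18]. The data need only be locally Lipschitz in the state, the domain Lipschitz, and the coefficients measurable. Theorem 2.2 shows that the exponent $1$ cannot be lowered in our assumption on the nonlinearities.

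Pontryagin principles with pointwise state constraints were established by Hu and Yong [12], Casas [4], Raymond and Zidani [17], and Casas, Raymond and Zidani [6], always for bounded states. For rougher controls, Amann and Quittner [1] study existence of solutions. Casas and Kunisch [5] derive optimality conditions for elliptic equations with measure controls under a growth restriction. Casas and Wachsmuth [7] consider $L^2$ controls in any dimension with no growth restriction, and point out that lack of differentiability prevents the usual derivation of optimality conditions. For a quadratic cost without control constraints, they overcome this by proving that local minimizers are bounded. The recent results of Vexler [20] on nonmonotone elliptic equations also concern bounded states.

For nondifferentiable nonlinearities we refer to Barbu [2] and to Meyer and Susu [15]. The method of [2] is the closest to ours. For a monotone locally Lipschitz nonlinearity $\beta$, it leads to an adjoint equation containing a measure. The singular part of this measure is shown to vanish under a condition of the type $\beta'(y)\le C(|\beta(y)|+|y|+1)$. No such condition is needed here. To our knowledge, Theorem 2.1 is new even for smooth data and without constraints on the state.

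The difficulty is that the coefficient $f'_y(\bar y,\bar u)$ in the adjoint equation need not be integrable (Remark 2.2). The products of this coefficient with approximate adjoint states might therefore concentrate where $|\bar y|$ is large. We exclude this in Proposition 3.1, using only that $\bar y$ solves a parabolic equation with $L^1$ data. The proof rests on Kato's inequality [13]. It is related to the level set estimates of Brezis and Strauss [3] and to the capacity estimates of Petitta, Ponce and Porretta [16], but it must handle the level sets of a forward solution together with a backward equation. We combine it with two classical tools of nonsmooth control: mollification of the data [21], [2], and Ekeland's principle in the space of controls [11], [10].

We do not treat pointwise state constraints or the existence of optimal controls.

## 2 Setting of the problem. Main results.

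Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Set $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The operator
$$Ay=-\sum_{i,j}D_i(a_{ij}(x,t)D_jy)$$
is uniformly elliptic, with $a_{ij}\in L^\infty(Q)$, and $A^*$ is the operator with coefficients $a_{ji}$. We fix finite exponents $q>N/2+1$ and $r>N+1$. They will enter the assumptions only through the lower bound (A3).

### 2.1 Notation.

To treat the three controls together, we use the disjoint unions
$$X=Q\sqcup\Sigma,\qquad Z=Q\sqcup\Sigma\sqcup\Omega,$$
with their natural finite, nonatomic measure $|\cdot|$. Points of $Z$ are denoted by $\xi$, and $\|\cdot\|_s$ is the norm of $L^s(Z)$. Elements of $\Lambda=L^q(Q)\times L^r(\Sigma)$ are extended by zero to $\Omega$. Relations between functions hold almost everywhere, $\operatorname{sgn}0=0$, and $K$ denotes various constants.

Let $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. For $h,c\in L^2(Z)$, let $y,p\in W(0,T)$ be the weak solutions of
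$$\frac{\partial y}{\partial t}+Ay=h\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}=h\ \text{ on }\Sigma,\qquad y(0)=h\ \text{ in }\Omega,$$
$$-\frac{\partial p}{\partial t}+A^*p=c\ \text{ in }Q,\qquad \frac{\partial p}{\partial n_{A^*}}=c\ \text{ on }\Sigma,\qquad p(T)=c\ \text{ in }\Omega .$$
We define two functions on $Z$ by
$$Sh=(y|_Q,\ y|_\Sigma,\ y(T)),\qquad S^*c=(p|_Q,\ p|_\Sigma,\ p(0)).$$
Green's formula reads
$$\int_Z c\,Sh=\int_Z h\,S^*c. \tag{1}$$
Both operators extend continuously to $L^1(Z)$ (Lemma 3.1). Equations with integrable data are always understood through these extensions, that is, in the sense of transposition.

We write $\partial_y$ for Clarke's generalized gradient. For a locally Lipschitz function of one variable, it is the compact interval bounded by the essential lower and upper limits of the derivative at the point [10, Theorem 2.5.1].

### 2.2 State equation.

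The system is
$$\frac{\partial y}{\partial t}+Ay+f(x,t,y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0(x,w)\ \text{ in }\Omega. \tag{2}$$
We regard $(u,v,w)$ as a single function $\mathbf u:Z\to\mathbb R^d$. We let $\varphi$ be equal to $f$ on $Q$, to $g$ on $\Sigma$, and to $-y_0$ on $\Omega$. Then (2) means
$$\varphi(\cdot,y,\mathbf u)\in L^1(Z),\qquad y=-S\varphi(\cdot,y,\mathbf u). \tag{3}$$
Note that $\varphi$ does not depend on $y$ on $\Omega$.

### 2.3 The control problem.

Let $F,G,\ell$ take values in $\mathbb R\times\mathbb R^{n_c}$, where $n_c\ge0$ is the number of constraints. Let $L$ be equal to $F$ on $Q$, to $G$ on $\Sigma$, and to $\ell$ on $\Omega$. We set
$$J(y,\mathbf u)=\int_QF(x,t,y,u)+\int_\Sigma G(s,t,y,v)+\int_\Omega\ell(x,y(T),w)=\int_ZL(\cdot,y,\mathbf u),$$
and write $J=(J_0,J_c)$.

Let $U$ be a measurable multifunction on $Z$ with nonempty closed values in $\mathbb R^d$, and let $\mathcal C\subset\mathbb R^{n_c}$ be closed and convex. A *process* is a measurable pair $(y,\mathbf u)$ satisfying (3), $\mathbf u(\xi)\in U(\xi)$ and $L(\cdot,y,\mathbf u)\in L^1$. It is *feasible* if $J_c(y,\mathbf u)\in\mathcal C$. The problem is
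$$(P)\qquad \inf\{J_0(y,\mathbf u)\mid (y,\mathbf u)\text{ is a feasible process}\}.$$

A feasible process $(\bar y,\bar{\mathbf u})$ is a *local solution* if, for every $R>0$, there is $\delta>0$ such that $J_0(\bar y,\bar{\mathbf u})\le J_0(y,\mathbf u)$ for all feasible processes with
$$|y-\bar y|\le R,\qquad |\mathbf u-\bar{\mathbf u}|\le R,\qquad |\{\mathbf u\ne\bar{\mathbf u}\}|\le\delta .$$
This includes global and local minimizers of the problem posed for controls in Lebesgue spaces with finite exponents.

Set $I_R(\xi)=[\bar y(\xi)-R,\bar y(\xi)+R]$. Our assumptions are the following.

**(A1)** - The functions $\varphi$ and $L$ are measurable in $\xi$. For almost every $\xi$, they are continuous in $(y,\mathbf u)$, and locally Lipschitz in $y$ for each $\mathbf u$.

**(A2)** - For every $R>0$ there is $M_R\in L^1(X)$ such that $\varphi(\xi,\cdot,\bar{\mathbf u}(\xi))$ is $M_R(\xi)$-Lipschitz on $[-R,R]$, for $\xi\in X$.

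**(A3)** - For every $R>0$ there is $m_R\in\Lambda$, $m_R\ge0$, such that $y\mapsto\varphi(\xi,y,\bar{\mathbf u}(\xi))+m_R(\xi)y$ is nondecreasing on $I_R(\xi)$.

**(A4)** - For every $R>0$ there is $b_R\in L^1(Z)$ such that $L(\xi,\cdot,\bar{\mathbf u}(\xi))$ is $b_R(\xi)$-Lipschitz on $I_R(\xi)$.

**Remark 2.1.** Suppose that $\bar{\mathbf u}\in L^1$, and that for some $M\in L^1(Z)$ and some nondecreasing function $\eta$,
$$-K\le\varphi'_y\le(M+K|\mathbf u|)\,\eta(|y|),\qquad |L'_y|\le M+K(|L|+|y|+|\mathbf u|).$$
The first condition is the slope condition of [18] with $q=r=1$, and it gives (A2) and (A3). The second gives (A4) by Gronwall's lemma, since $L(\cdot,\bar y,\bar{\mathbf u})$ and $\bar y$ are integrable. It holds, for example, for $L=|y-y_d|^s+j(\mathbf u)$ with $s\ge1$ and $j\ge0$.

**Remark 2.2.** Assumption (A2) does not make $f'_y(\bar y,\bar u)$ integrable. Take $N\ge3$, $0\in\Omega$, $A=-\Delta$, $g=0$, $y_0=w$ and $f=ye^{y^2}-u$. Let $\bar y(x)$ be smooth away from $0$, constant near $\Gamma$, and such that $e^{\bar y^2}=|x|^{-N}(\log|x|)^{-2}$ near $0$. Then $\bar y$ is the state for integrable controls, and (A2), (A3) hold. However, $f'_y(\bar y,\bar u)$ is of order $|x|^{-N}|\log|x||^{-1}$ near $0$.

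### 2.4 Pontryagin minimum principles.

For $\lambda=(\lambda_0,\lambda_c)\in\mathbb R\times\mathbb R^{n_c}$ we set
$$H(\xi,y,\mathbf u,p,\lambda)=\lambda\cdot L(\xi,y,\mathbf u)-p\,\varphi(\xi,y,\mathbf u).$$
Its restrictions to the three parts of $Z$ are the distributed, boundary and initial Hamiltonians
$$H_Q=\lambda\cdot F-pf,\qquad H_\Sigma=\lambda\cdot G-pg,\qquad H_\Omega=\lambda\cdot\ell+p\,y_0 .$$
In $H_\Omega$, the state is evaluated at time $T$ and the adjoint state at time $0$.

**Theorem 2.1** *Let $(\bar y,\bar{\mathbf u})$ be a local solution of $(P)$, and assume (A1)-(A4). Then there are a vector $\lambda$ with*
$$|\lambda|=1,\qquad\lambda_0\ge0,\qquad\lambda_c\cdot(c-J_c(\bar y,\bar{\mathbf u}))\le0\quad\text{for all }c\in\mathcal C, \tag{4}$$
*and a function $\pi\in L^1(Z)$, such that $\bar p=S^*\pi$ satisfies, for almost every $\xi\in Z$,*
$$\pi(\xi)\in\partial_yH(\xi,\bar y(\xi),\bar{\mathbf u}(\xi),\bar p(\xi),\lambda), \tag{5}$$
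$$H(\xi,\bar y(\xi),\bar{\mathbf u}(\xi),\bar p(\xi),\lambda)=\min_{\mathbf u\in U(\xi)}H(\xi,\bar y(\xi),\mathbf u,\bar p(\xi),\lambda). \tag{6}$$
*In particular $\lambda=1$ when $n_c=0$.*

*If $\varphi$ and $L$ are of class $C^1$ in $y$, then $\bar p$ is the unique solution of*
$$\begin{aligned}
-\frac{\partial p}{\partial t}+A^*p+f'_y(x,t,\bar y,\bar u)p&=\lambda\cdot F'_y(x,t,\bar y,\bar u)&&\text{in }Q,\\
\frac{\partial p}{\partial n_{A^*}}+g'_y(s,t,\bar y,\bar v)p&=\lambda\cdot G'_y(s,t,\bar y,\bar v)&&\text{on }\Sigma,\\
p(T)&=\lambda\cdot\ell'_y(x,\bar y(T),\bar w)&&\text{in }\Omega,
\end{aligned}\tag{7}$$
*such that $f'_y(\cdot,\bar y,\bar u)p\in L^1(Q)$ and $g'_y(\cdot,\bar y,\bar v)p\in L^1(\Sigma)$.*

**Remark 2.3.** This contains Theorem 2.1 of [18]. Under the hypotheses of that paper $\bar y$ is bounded, so (A1)-(A4) hold. A process at bounded distance from $(\bar y,\bar{\mathbf u})$ is admissible in the sense of [18], so a solution in that sense is a local solution of $(P)$. By uniqueness, $\bar p$ is the bounded solution of (7) given by [18, Proposition 4.1].

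**Theorem 2.2** *Let $\Omega$ be a ball of measure one and $A=-\Delta$. Let $M:\,]0,T[\,\to[0,\infty[$ be measurable, with $\int_{t_0}^TM\,dt=\infty$ for some $t_0\in]0,T[$. There is a problem $(P)$ with $g=0$, $y_0=0$, $n_c=0$, a linear cost, and a function $f$ smooth in $y$ with $0\le f'_y\le M(t)$, such that:*

*a) every control has a state, and $(0,0)$ is a global solution satisfying (A1), (A3) and (A4);*

*b) the conclusion of Theorem 2.1 fails at $(0,0)$.*

The choice $M(t)=1/(T-t)$ shows that $L^1$ cannot be replaced in (A2) by weak $L^1$, or by $L^s$ with $s<1$.

## 3 Linear equations with integrable data.

By time reversal, every result of this section remains true when $S$ and $S^*$ are interchanged.

### 3.1 Properties of the solution operators.

The three lemmas of this subsection are variants of classical results. We prove them in the form needed below.

**Lemma 3.1** *The operator $S$ is positive and satisfies*
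$$\|Sh\|_\infty\le\|h\|_{L^\infty(\Omega)}+C_1\|h1_X\|_\Lambda . \tag{8}$$
*It is compact on $L^2(Z)$ and extends to a bounded operator on $L^1(Z)$. If $h_k\rightharpoonup h$ weakly in $L^1(Z)$, then $Sh_k\to Sh$ strongly in $L^1(Z)$.*

**Proof of Lemma 3.1.** a) Set $V=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ and $y=Sh$. For $k\ge\operatorname{ess\,sup}_\Omega h$, the test function $(y-k)^+$ gives
$$\|(y-k)^+\|_V^2\le K\int_Xh^+(y-k)^+ .$$
Taking $h\le0$ and $k=0$ proves positivity.

The space $V$ is embedded in $L^\alpha(Q)$, with traces in $L^\beta(\Sigma)$, for $\alpha=2(N+2)/N$ and $\beta=2(N+1)/N$ [14, Chapter II, §3]. Put
$$\omega(k)=|Q\cap\{y>k\}|^{1/\alpha}+|\Sigma\cap\{y>k\}|^{1/\beta}.$$
For $l>k\ge\|h\|_{L^\infty(\Omega)}$, Hölder's inequality yields
$$(l-k)\,\omega(l)\le K\|h1_X\|_\Lambda\,\omega(k)^\gamma,\qquad \gamma=\min\Big(\alpha\big(1-\tfrac1q\big),\ \beta\big(1-\tfrac1r\big)\Big)-1>1 .$$
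By Stampacchia's iteration lemma [19, Lemme 4.1], $\omega$ vanishes at $\|h\|_{L^\infty(\Omega)}+C_1\|h1_X\|_\Lambda$. The same argument for $-y$ gives (8).

By (1), the $L^\infty$ bound for $S^*$ implies the $L^1$ bound for $S$. Monotone convergence extends (1) to nonnegative $h,c\in L^1(Z)$.

b) Let $h_k\rightharpoonup0$ in $L^2(Z)$, so that the solutions $y_k$ tend weakly to $0$ in $W(0,T)$. By the Aubin-Lions lemma and the inequality $\|y\|^2_{L^2(\Gamma)}\le K\|y\|_{L^2(\Omega)}\|y\|_{H^1(\Omega)}$, we have $y_k\to0$ in $L^2(X)$. The test function $ty_k$ gives
$$T\|y_k(T)\|_{L^2(\Omega)}^2\le\|y_k\|^2_{L^2(Q)}+2\int_Xt\,h_ky_k\longrightarrow0 .$$
Thus $S$ is compact on $L^2(Z)$.

A weakly convergent sequence in $L^1(Z)$ is uniformly integrable. It is therefore the sum of a sequence bounded in $L^\infty$ and a sequence of arbitrarily small $L^1$ norm. Its image under $S$ is then totally bounded in $L^1(Z)$, which proves the last assertion. □

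**Lemma 3.2** *(Kato's inequality). Let $h\in L^1(Z)$, $y=Sh$ and $k\ge0$. Set $h^{(k)}=h1_{\{y>k\}}$ on $X$ and $h^{(k)}=(h-k)^+$ on $\Omega$. Then*
$$(y-k)^+\le Sh^{(k)},\qquad\int_Zh^{(k)}\ge0, \tag{9}$$
$$|y|\le S\big(h\operatorname{sgn}(y)1_X+|h|1_\Omega\big). \tag{10}$$

**Proof of Lemma 3.2.** Let $\Theta\in C^2(\mathbb R)$ be convex, with $\Theta'$ and $\Theta''$ bounded. Suppose first that $h\in L^2(Z)$. Let $c\ge0$ be bounded, so that $p=S^*c$ is nonnegative and bounded. We have
$$\Big[\int_\Omega\Theta(y)p\,dx\Big]_{t=0}^{t=T}=\int_0^T\Big(\big\langle \tfrac{\partial y}{\partial t},\Theta'(y)p\big\rangle+\big\langle\tfrac{\partial p}{\partial t},\Theta(y)\big\rangle\Big)dt .$$
To justify this, reflect $y$ and $p$ at $t=0$ and $t=T$ and mollify them in time. The approximations converge in $W(0,T)$. Those of $p$ are uniformly bounded, so the corresponding functions $\Theta'(y)p$ and $\Theta(y)$ converge weakly in $L^2(0,T;H^1(\Omega))$.

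Inserting the equations for $y$ and $p$, we obtain
$$\int_Zc\,\Theta(y)=\int_Xh\Theta'(y)p+\int_\Omega\Theta(h)p(0)-\int_Q\Theta''(y)\,p\sum_{i,j}a_{ij}D_jyD_iy .$$
The last integral is nonnegative and $c$ is arbitrary. Hence, by (1),
$$\Theta(y)\le S\big(h\Theta'(y)1_X+\Theta(h)1_\Omega\big).$$
This extends to $h\in L^1(Z)$ by density.

Now choose functions $\Theta$ vanishing on $]-\infty,k]$, with $0\le\Theta'\le1$ and $\Theta'\to1_{]k,\infty[}$ pointwise. This gives the first inequality in (9). The second follows by integrating over $\Omega$, because $S^*1_\Omega=1$. Adding the first inequality for $h$ and for $-h$, with $k=0$, gives (10). □

**Lemma 3.3** *Let $m\in\Lambda$, $m\ge0$. The series $S_m=\sum_{j\ge0}(Sm)^jS$ converges in operator norm on $L^\infty(Z)$ and on $L^1(Z)$. The operator $mS_m$ is bounded on $L^1(Z)$, and $S_mb=S(b+mS_mb)$.*

*If $b,h\in L^1(Z)$, $b\ge0$, and $y=Sh$ satisfy*
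$$h\operatorname{sgn}y\le b+m|y|\ \text{ on }X,\qquad|h|\le b\ \text{ on }\Omega, \tag{11}$$
*then $|y|\le S_mb$.*

**Proof of Lemma 3.3.** Divide $[0,T]$ into $k$ consecutive intervals such that the restrictions $m^1,\dots,m^k$ of $m$ to them satisfy $C_1\|m^i\|_\Lambda\le1/2$. By causality, $m^iSm^{i'}=0$ for $i<i'$. Thus $(Sm)^j$ is the sum of the products $Sm^{i_1}\cdots Sm^{i_j}$ with $i_1\ge\dots\ge i_j$. There are at most $(j+1)^k$ of them, so by (8) the norm of $(Sm)^j$ on $L^\infty(Z)$ is at most $(j+1)^k2^{-j}$.

A bound of the same form holds for $(S^*m)^j$ on $L^\infty(Z)$, and by (1) for $(mS)^j$ on $L^1(Z)$. Since $(Sm)^jS=S(mS)^j$, the assertions on $S_m$ follow.

By (10) and (11), $|y|\le Sb+S(m|y|)$. Iterating this and using $|y|\le S|h|$, we get $|y|\le S_mb+S(mS)^j|h|$ for every $j$. The last term tends to $0$ in $L^1(Z)$. □

### 3.2 Uniform integrability.

**Lemma 3.4** *Let $b,e\in L^1(Z)$ be nonnegative. Let $\mathcal N$ be the set of nonnegative $\nu\in L^1(Z)$ that vanish on $\Omega$ and satisfy $S\nu\le Sb$. Then, for both $Y=Se$ and $Y=S^*e$,*
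$$\lim_{k\to\infty}\ \sup_{\nu\in\mathcal N}\int_{\{Y>k\}}\nu=0 .$$

**Proof of Lemma 3.4.** Set $P=Sb$.

a) Let $Y=Se$. The function $y=S(e+b-\nu)$ satisfies $Y\le y\le Y+P$. The second inequality in (9) gives
$$\int_{\{Y>k\}}\nu\le\int_{\{y>k\}}\nu\le\int_{X\cap\{Y+P>k\}}(e+b)+\int_\Omega(e+b-k)^+ .$$
The right side is independent of $\nu$ and tends to $0$.

b) Let $Y=S^*e$. For $l>0$, put $\nu_l=\nu1_{\{P\le l\}}$. Since $S\nu_l\le P$, the function $\nu_l$ vanishes on $\{S\nu_l>l\}$. The first inequality in (9) then gives $S\nu_l\le l$ on all of $Z$. Therefore
$$\int_ZY\nu_l=\int_Ze\,S\nu_l\le l\|e\|_1,$$
and consequently
$$\int_{\{Y>k\}}\nu\le\int_{\{P>l\}}\nu+\frac lk\|e\|_1 .$$
By a) with $e=b$, the first term is small for large $l$, uniformly in $\nu$. We fix such an $l$ and let $k\to\infty$. □

**Proposition 3.1** *Let $\bar y=S\bar h$ with $\bar h\in L^1(Z)$. Let $b\in L^1(Z)$ and $m\in\Lambda$ be nonnegative. Let $B\ge0$ be measurable, and integrable on $\{|\bar y|\le k\}$ for every $k$. Let $\mathcal S$ be either $S$ or $S^*$. Consider the functions $h\in L^1(Z)$ such that, with $y=\mathcal Sh$,*
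$$h\operatorname{sgn}y\le b+m|y|\ \text{ and }\ |h|\le b+B|y|\ \text{ on }X,\qquad|h|\le b\ \text{ on }\Omega. \tag{12}$$
*They form a bounded, uniformly integrable subset of $L^1(Z)$.*

**Proof of Proposition 3.1.** Set $P=\mathcal S_mb$ and $\tilde b=b+mP$. By Lemma 3.3, $\tilde b\in L^1(Z)$, $P=\mathcal S\tilde b$ and $|y|\le P$. Hence
$$\nu=(\tilde b-h\operatorname{sgn}y)1_X\ge0 .$$
By (10), $0\le|y|\le\mathcal S(\tilde b-\nu)$, so that $\mathcal S\nu\le\mathcal S\tilde b$.

We have $|h|\le\tilde b+\nu$ on $Z$. On $X\cap\{y\ne0\}$ this follows from the definition of $\nu$, and elsewhere $|h|\le b$ by (12).

Let $Y=S|\bar h|\ge|\bar y|$. On the set $\{P\le k\}\cap\{Y\le k\}$, (12) gives $|h|\le b+kB$. Thus, for every measurable $E\subset Z$,
$$\int_E|h|\le\int_E\big(\tilde b+kB1_{\{|\bar y|\le k\}}\big)+\int_{\{P>k\}}\nu+\int_{\{Y>k\}}\nu .$$
By Lemma 3.4, applied to $\mathcal S$, the last two terms tend to $0$ as $k\to\infty$, uniformly in $h$. When $\mathcal S=S^*$, the last term is the case covered by part b) of its proof. For fixed $k$, the first integrand is integrable and independent of $h$. The proposition follows. □

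## 4 Proof of Theorem 2.1.

### 4.1 Switching controls and regularized equations.

By Castaing's theorem [8, Chapter III], there are measurable selections $\mathbf u_i$ of $U$, $i\ge1$, whose values are dense in $U(\xi)$ for almost every $\xi$.

Fix $n\ge1$ and set $R=n+1$. For $1\le i\le n$, let $Z_i^n$ be the set of points $\xi$ at which:

- $|\mathbf u_i-\bar{\mathbf u}|\le n$;
- $|(\varphi,L)(\xi,\bar y,\mathbf u_i)-(\varphi,L)(\xi,\bar y,\bar{\mathbf u})|\le n$;
- $(\varphi,L)(\xi,\cdot,\mathbf u_i(\xi))$ is $\kappa_n$-Lipschitz on $I_R(\xi)$.

By (A1), we can choose the constant $\kappa_n$ so that, for each $i\le n$, the last condition fails on a set of measure at most $2^{-n}$. By the Borel-Cantelli lemma,
$$\text{for each }i,\text{ almost every }\xi\text{ belongs to }Z_i^n\text{ for all large }n. \tag{13}$$

The integer $n$ stays fixed until the last step of the proof. Let $\mathbf u^0=\bar{\mathbf u}$, and let $\mathbf u^i$ equal $\mathbf u_i$ on $Z_i^n$ and $\bar{\mathbf u}$ elsewhere. With $T_R$ the projection onto $[-R,R]$, define for $0\le i\le n$
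$$\psi_i(\xi,z)=\varphi(\xi,\bar y+T_Rz,\mathbf u^i)-\varphi(\xi,\bar y,\bar{\mathbf u}),\qquad
\Psi_i(\xi,z)=L(\xi,\bar y+T_Rz,\mathbf u^i)-L(\xi,\bar y,\bar{\mathbf u}).$$

Set $m=m_R+\kappa_n1_X$ and $b=b_R+\kappa_n$. Let $B(\xi)$ be the sum of $b(\xi)$ and the Lipschitz constant of $\varphi(\xi,\cdot,\bar{\mathbf u}(\xi))$ on $I_R(\xi)$. By (A2), $B$ is integrable on each set $\{|\bar y|\le k\}$. As functions of $z$,
$$\psi_i\text{ is }B\text{-Lipschitz},\qquad\psi_i+mz\text{ is nondecreasing},\qquad\Psi_i\text{ is }b\text{-Lipschitz}, \tag{14}$$
and $\psi_i$ is constant on $\Omega$. At $z=0$, both $\psi_i$ and $\Psi_i$ are bounded by $n$, and they vanish if $i=0$.

For $0<\varepsilon\le1$, let $Z_\varepsilon=\{B\le1/\varepsilon\}$. On $Z_\varepsilon$, let $\psi_i^\varepsilon$ and $\Psi_i^\varepsilon$ be the convolutions in $z$ of $\psi_i$ and $\Psi_i$ with a nonnegative mollifier supported in $[-\varepsilon^2,\varepsilon^2]$. Outside $Z_\varepsilon$, set $\psi_i^\varepsilon(\xi,z)=\psi_i(\xi,0)$ and $\Psi_i^\varepsilon(\xi,z)=\Psi_i(\xi,0)$.

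These functions still satisfy (14). For fixed $\varepsilon$, they are bounded together with their first two derivatives in $z$. On $Z_\varepsilon$ they differ from $\psi_i$ and $\Psi_i$ by at most $\varepsilon$, and $\psi_i^\varepsilon=\psi_i$ on $\Omega$.

Let $\mathcal M$ be the space of measurable maps $\sigma:Z\to\{0,\dots,n\}$. It is complete for the distance $\rho(\sigma,\sigma')=|\{\sigma\ne\sigma'\}|$. We write $\psi_\sigma(z)$ for the function $\xi\mapsto\psi_{\sigma(\xi)}(\xi,z(\xi))$, and we use $\Psi_\sigma(z)$ and $\mathbf u^\sigma$ in the same way.

**Proposition 4.1** *a) For $\sigma\in\mathcal M$, the equation $z=-S\psi_\sigma^\varepsilon(z)$ has a unique solution $z_\sigma^\varepsilon$, and*
$$|z_\sigma^\varepsilon|\le S_m\big(n1_{\{\sigma\ne0\}}+\varepsilon1_X\big). \tag{15}$$
*The map $\mathcal J^\varepsilon(\sigma)=\int_Z\Psi^\varepsilon_\sigma(z_\sigma^\varepsilon)$ is Lipschitz on $\mathcal M$.*

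*b) As $\varepsilon\to0$, $\mathcal J^\varepsilon$ converges uniformly on $\mathcal M$ to a continuous map $\mathcal J$, and $\mathcal J(0)=0$.*

*c) If $\rho(\sigma,0)$ is small enough, there is a process $(y,\mathbf u^\sigma)$ with $|y-\bar y|\le R$ and $J(y,\mathbf u^\sigma)=J(\bar y,\bar{\mathbf u})+\mathcal J(\sigma)$.*

**Proof of Proposition 4.1.** a) Existence follows from Schauder's theorem in $L^2(Z)$, since $\psi^\varepsilon_\sigma$ is bounded and $S$ is compact. Uniqueness and (15) follow from (14) and Lemma 3.3.

Suppose that $\sigma'=\sigma$ outside a set $E$, and put $\mu=\varepsilon^{-1}1_X$. Since $|\partial_z\psi_i^\varepsilon|\le\mu$, Lemma 3.3 gives
$$|z^\varepsilon_{\sigma'}-z_\sigma^\varepsilon|\le K\,S_\mu1_E, \tag{16}$$
with $K$ depending on $\varepsilon$. The right side has $L^1$ norm $O(|E|)$, so $\mathcal J^\varepsilon$ is Lipschitz.

b) The functions $h=-\psi_\sigma^\varepsilon(z_\sigma^\varepsilon)$ satisfy (12) with $\mathcal S=S$ and the constant $n+1$ in place of $b$. By Proposition 3.1, they are uniformly integrable, with respect to both $\varepsilon$ and $\sigma$.

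Let $\varepsilon'<\varepsilon$. By (14) and Lemma 3.3,
$$|z_\sigma^\varepsilon-z_\sigma^{\varepsilon'}|\le S_me,\qquad e=\big|\psi_\sigma^\varepsilon(z_\sigma^{\varepsilon'})-\psi_\sigma^{\varepsilon'}(z_\sigma^{\varepsilon'})\big| .$$
On $Z_\varepsilon$ we have $e\le2\varepsilon$. Elsewhere $e\le n+|\psi_\sigma^{\varepsilon'}(z_\sigma^{\varepsilon'})|$. Since $|Z\setminus Z_\varepsilon|\to0$, uniform integrability shows that $\|e\|_1\to0$ as $\varepsilon\to0$, uniformly in $\sigma$ and $\varepsilon'$.

Hence $z_\sigma^\varepsilon$ converges in $L^1(Z)$, uniformly in $\sigma$, to some $z_\sigma$. Moreover $\psi_\sigma^\varepsilon(z^\varepsilon_\sigma)\to\psi_\sigma(z_\sigma)$ in measure, and therefore in $L^1(Z)$ by Vitali's theorem. Thus
$$z_\sigma=-S\psi_\sigma(z_\sigma),\qquad|z_\sigma|\le P_\sigma:=S_m(n1_{\{\sigma\ne0\}}). \tag{17}$$

Define $\mathcal J(\sigma)=\int_Z\Psi_\sigma(z_\sigma)$. Then $\mathcal J(0)=0$, and
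$$|\mathcal J^\varepsilon(\sigma)-\mathcal J(\sigma)|\le\varepsilon|Z|+\int_Zb\min(2R,|z_\sigma^\varepsilon-z_\sigma|)+R\int_{Z\setminus Z_\varepsilon}b .$$
Since $b$ is integrable, the right side tends to $0$ uniformly in $\sigma$. As a uniform limit of continuous maps, $\mathcal J$ is continuous.

c) The functions $P_\sigma$ are uniformly bounded, and $\|P_\sigma\|_1\le K\rho(\sigma,0)$. By dominated convergence, $\|mP_\sigma\|_\Lambda\to0$ as $\rho(\sigma,0)\to0$. Since $P_\sigma=S(n1_{\{\sigma\ne0\}}+mP_\sigma)$, (8) gives
$$\|P_\sigma\|_\infty\le n+C_1\big\|n1_{X\cap\{\sigma\ne0\}}+mP_\sigma\big\|_\Lambda\le n+1=R$$
for small $\rho(\sigma,0)$. The truncation $T_R$ is then inactive in (17), and $y=\bar y+z_\sigma$ has the required properties. □

### 4.2 Spike perturbations and an approximate minimum principle.

Given $\varepsilon$, $\sigma$ and a unit vector $\lambda$, write $z=z_\sigma^\varepsilon$ and consider the adjoint equation
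$$p=S^*\pi,\qquad\pi=\lambda\cdot\partial_z\Psi_\sigma^\varepsilon(z)-p\,\partial_z\psi_\sigma^\varepsilon(z). \tag{18}$$
It has a bounded solution. Indeed $|\partial_z\psi_\sigma^\varepsilon|\le\mu$, so its Neumann series is dominated by the series defining $(S^*)_\mu$. We set
$$\mathcal H_i=\lambda\cdot\Psi_i^\varepsilon-p\,\psi_i^\varepsilon .$$

**Proposition 4.2** *Fix $\varepsilon,\sigma,\lambda$ and $i$. Let $\sigma_E$ equal $i$ on a measurable set $E$ and $\sigma$ elsewhere. As $|E|\to0$,*
$$\lambda\cdot\big(\mathcal J^\varepsilon(\sigma_E)-\mathcal J^\varepsilon(\sigma)\big)=\int_E\big(\mathcal H_i(z)-\mathcal H_\sigma(z)\big)+o(|E|).$$

**Proof of Proposition 4.2.** By interpolation, $S_\mu$ is bounded on $L^2(Z)$. The identity $S_\mu=S+S_\mu\mu S$ then shows that it is compact. The functions $|E|^{-1/2}1_E$ tend weakly to $0$ in $L^2(Z)$. Hence, by (16), $\zeta=z^\varepsilon_{\sigma_E}-z$ satisfies $\|\zeta\|_2=o(|E|^{1/2})$.

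By (1),
$$\int_Z\pi\zeta=-\int_Zp\,\big(\psi^\varepsilon_{\sigma_E}(z+\zeta)-\psi^\varepsilon_\sigma(z)\big).$$
Therefore
$$\lambda\cdot\big(\mathcal J^\varepsilon(\sigma_E)-\mathcal J^\varepsilon(\sigma)\big)=\int_Z\big(\mathcal H_{\sigma_E}(z+\zeta)-\mathcal H_\sigma(z)-\pi\zeta\big).$$
Since $\pi=\partial_z\mathcal H_\sigma(z)$, the integrand is $O(\zeta^2)$ outside $E$. On $E$ it equals $\mathcal H_i(z)-\mathcal H_\sigma(z)+O(|\zeta|)$. The total error is $O(\|\zeta\|_2^2+|E|^{1/2}\|\zeta\|_2)=o(|E|)$. □

**Proposition 4.3** *For every small $\tau>0$ there are $\varepsilon\le\tau$, $\sigma\in\mathcal M$ with $\rho(\sigma,0)\le2\sqrt\tau$, and a unit vector $\lambda$ with $\lambda_0\ge0$, such that*
$$\mathcal H_\sigma(z)\le\mathcal H_i(z)+3\sqrt\tau\quad\text{on }Z,\qquad0\le i\le n, \tag{19}$$
$$\sup_{c\in\mathcal C}\lambda_c\cdot\big(c-J_c(\bar y,\bar{\mathbf u})\big)\le o(1)\quad\text{as }\tau\to0. \tag{20}$$

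**Proof of Proposition 4.3.** We use Ekeland's principle [11] in the following form. Let $\Phi$ be continuous and bounded below on $\mathcal M$, let $\Phi(\sigma_0)\le\inf\Phi+\alpha$, and let $\beta>0$. Then there is $\sigma_1$ with $\Phi(\sigma_1)\le\Phi(\sigma_0)$ and $\rho(\sigma_1,\sigma_0)\le\alpha/\beta$ which minimizes $\Phi+\beta\rho(\cdot,\sigma_1)$.

a) Define the closed convex set
$$D_\tau=\,]-\infty,-\tau]\times\big(\mathcal C-J_c(\bar y,\bar{\mathbf u})\big),$$
and put $\Phi=\operatorname{dist}(\mathcal J,D_\tau)$ and $\Phi^\varepsilon=\operatorname{dist}(\mathcal J^\varepsilon,D_\tau)$. We have $\Phi(0)=\tau$. By Proposition 4.1 c) and local optimality, $\Phi>0$ on a neighborhood of $0$ that does not depend on $\tau$.

Ekeland's principle gives $\sigma_1$ with $\rho(\sigma_1,0)\le\sqrt\tau$ which minimizes $\Phi+\sqrt\tau\,\rho(\cdot,\sigma_1)$. The minimum value $\gamma=\Phi(\sigma_1)$ satisfies $0<\gamma\le\tau$ when $\tau$ is small.

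b) Choose $\varepsilon\le\tau$ such that $|\mathcal J^\varepsilon-\mathcal J|\le\gamma/4$ on $\mathcal M$. The function $\Phi^\varepsilon+\sqrt\tau\,\rho(\cdot,\sigma_1)$ is at least $3\gamma/4$ everywhere, and at most $5\gamma/4$ at $\sigma_1$. Apply Ekeland's principle to it with $\alpha=\gamma/2$ and $\beta=\sqrt\tau$. We obtain $\sigma$ with $\sqrt\tau\,\rho(\sigma,\sigma_1)\le\gamma/2$. Consequently $\rho(\sigma,0)\le2\sqrt\tau$ and
$$\frac\gamma4\le\Phi^\varepsilon(\sigma)\le2\tau,\qquad\Phi^\varepsilon(\sigma')\ge\Phi^\varepsilon(\sigma)-2\sqrt\tau\,\rho(\sigma',\sigma)\quad\text{for all }\sigma'\in\mathcal M. \tag{21}$$

c) Since $\mathcal J^\varepsilon(\sigma)\notin D_\tau$, the distance to $D_\tau$ is differentiable at this point. Let $\lambda$ be its gradient. It is a unit outer normal to $D_\tau$ at the projection of $\mathcal J^\varepsilon(\sigma)$, so $\lambda_0\ge0$. This projection tends to $0$ with $\tau$, by (21) and the continuity of $\mathcal J$ at $0$. This gives (20).

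Suppose that (19) fails, for some $i$, on a set of positive measure. Take subsets $E$ of this set with $0<|E|\to0$. Since $\mathcal J^\varepsilon$ is Lipschitz, Proposition 4.2 gives
$$\Phi^\varepsilon(\sigma_E)-\Phi^\varepsilon(\sigma)\le-3\sqrt\tau\,|E|+o(|E|).$$
This contradicts (21). □

### 4.3 Passage to the limit.

We use the following consequence of Mazur's lemma. Suppose that $\pi_l\rightharpoonup\pi$ in $L^1(Z)$, and that for almost every $\xi$ the distance from $\pi_l(\xi)$ to a compact interval $I(\xi)$ tends to $0$. Then $\pi(\xi)\in I(\xi)$ almost everywhere.

**i) The limit $\tau\to0$.** Apply Proposition 4.3 with $\tau_l=4^{-l}$, and denote the resulting objects by $\varepsilon_l,\sigma_l,\lambda_l,z_l,p_l,\pi_l$. The series $\sum\rho(\sigma_l,0)$ converges, and so does $\sum\|z_l\|_1$ by (15). Hence, for almost every $\xi$, we have $z_l(\xi)\to0$, and for large $l$ we have $\sigma_l(\xi)=0$ and $\xi\in Z_{\varepsilon_l}$.

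By (14) and (18), the functions $\pi_l$ satisfy (12) with $\mathcal S=S^*$. Proposition 3.1, the Dunford-Pettis theorem and Lemma 3.1 give a subsequence along which
$$\lambda_l\to\lambda^n,\qquad\pi_l\rightharpoonup\pi^n\ \text{ in }L^1(Z),\qquad p_l\to p^n=S^*\pi^n\ \text{ in }L^1(Z)\text{ and almost everywhere}.$$
By (20), $\lambda^n$ satisfies (4). Passing to the limit pointwise in (19), we get
$$H(\cdot,\bar y,\bar{\mathbf u},p^n,\lambda^n)\le H(\cdot,\bar y,\mathbf u_i,p^n,\lambda^n)\quad\text{on }Z_i^n,\qquad1\le i\le n. \tag{22}$$

For large $l$, $\pi_l(\xi)$ is an average of the derivative of
$$y\longmapsto H(\xi,y,\bar{\mathbf u}(\xi),p_l(\xi),\lambda_l)$$
over an interval shrinking to $\bar y(\xi)$. Replacing $(p_l(\xi),\lambda_l)$ by $(p^n(\xi),\lambda^n)$ changes this derivative by at most $b(\xi)|\lambda_l-\lambda^n|+B(\xi)|p_l(\xi)-p^n(\xi)|$, which tends to $0$. Thus the distance from $\pi_l(\xi)$ to $\partial_yH(\xi,\bar y,\bar{\mathbf u},p^n,\lambda^n)$ tends to $0$. It follows that
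$$\pi^n\in\partial_yH(\cdot,\bar y,\bar{\mathbf u},p^n,\lambda^n). \tag{23}$$

**ii) The limit $n\to\infty$.** The bounds used in i) depend on $n$, but (23) provides bounds that do not. Let $B_1(\xi)$ be the Lipschitz constant of $\varphi(\xi,\cdot,\bar{\mathbf u}(\xi))$ on $I_1(\xi)$. By (A2), it is integrable on each set $\{|\bar y|\le k\}$. By (23), (A3) and (A4),
$$\pi^n\operatorname{sgn}p^n\le b_1+m_1|p^n|\ \text{ and }\ |\pi^n|\le b_1+B_1|p^n|\ \text{ on }X,\qquad|\pi^n|\le b_1\ \text{ on }\Omega .$$
Proposition 3.1 applies once more. Along a subsequence, $\lambda^n\to\lambda$, $\pi^n\rightharpoonup\pi$ in $L^1(Z)$, and $p^n\to\bar p=S^*\pi$ almost everywhere. The vector $\lambda$ satisfies (4).

By (23), the distance from $\pi^n$ to $\partial_yH(\cdot,\bar y,\bar{\mathbf u},\bar p,\lambda)$ is at most $b_1|\lambda^n-\lambda|+B_1|p^n-\bar p|$. This proves (5).

By (13) and (22), for almost every $\xi$ and every $i$,
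$$H(\xi,\bar y,\bar{\mathbf u},\bar p,\lambda)\le H(\xi,\bar y,\mathbf u_i,\bar p,\lambda).$$
The points $\mathbf u_i(\xi)$ are dense in $U(\xi)$ and $H$ is continuous in the control, so (6) follows.

**iii) Differentiable data.** In this case (5) reads $\pi=\lambda\cdot L'_y-\varphi'_y\,\bar p$, which is (7). Since $\pi$ and $L'_y(\cdot,\bar y,\bar{\mathbf u})$ are integrable, so is $\varphi'_y\bar p$. The difference $p$ of two such solutions satisfies $p=S^*(-\varphi'_yp)$, with $\varphi'_y\ge-m_1$ on $X$ and $\varphi'_y=0$ on $\Omega$. Lemma 3.3 with $b=0$ gives $p=0$. □

## 5 Proof of Theorem 2.2.

In the example below, the nonlinearity absorbs a fixed proportion of every perturbation although its derivative vanishes along the optimal state. This is an analogue in time of the "strange term" of Cioranescu and Murat [9].

a) Since $M$ is finite and not integrable on $]t_0,T[$, this interval contains disjoint measurable sets $E_j$, $j\ge1$, with $\int_{E_j}M\,dt=1$. Let $\varepsilon_j=2^{-j}t_0$. Choose $\theta\in C^\infty(\mathbb R)$ with $0\le\theta'\le1$, $\theta=0$ on $]-\infty,1]$, and $\theta=1$ on $[3,\infty[$. With $\chi=1_{]0,t_0/2[}$, define
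$$\beta(t,y)=\sum_{j\ge1}1_{E_j}(t)M(t)\,\varepsilon_j\,\theta(y/\varepsilon_j),\qquad f(t,y,u)=\beta(t,y)-\chi(t)u .$$
We take $U=\{0,1\}$ on $Q$ and $U=\{0\}$ elsewhere.

For each $t$, the sum has at most one nonzero term. Thus $0\le f'_y\le M(t)$, and $\beta(t,\cdot)$ vanishes near $0$. Moreover $\beta\ge0$, and $\sup_y\beta(\cdot,y)$ is integrable. By Lemma 3.1 and Schauder's theorem in $L^1(Z)$, every control has a state.

For a control $u$ and a corresponding state $y$, put
$$I=\int_Q\chi u\in[0,t_0/2],\qquad D=\int_Q\beta(t,y).$$
Conservation of mass gives $\int_\Omega y(T)=I-D$, and $\int_\Omega y(t)\ge I-D$ for almost every $t>t_0$. Also $y\le S(\chi u)$. By the $L^1$-$L^\infty$ estimate for the Neumann heat semigroup [18, Lemma 3.1], there is a constant $C_2$, independent of $u$, such that $y\le C_2I$ for $t>t_0$.

We claim that
$$D\ge\kappa I,\qquad\kappa=\min\Big(\frac12,\frac1{96C_2}\Big). \tag{24}$$
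We may assume that $I>0$ and $D\le I/2$. Since $|\Omega|=1$, for almost every $t>t_0$ we have
$$\frac I2\le\int_\Omega y(t)\le\frac I4+C_2I\,\big|\{y(t)>I/4\}\big| .$$
Hence $|\{y(t)>I/4\}|\ge1/(4C_2)$. Because $0<I\le t_0/2$, there is $j\ge1$ with $3\varepsilon_j\le I/4<6\varepsilon_j$. Then
$$D\ge\frac{\varepsilon_j}{4C_2}\int_{E_j}M\,dt\ge\frac I{96C_2},$$
which proves (24).

Take the linear cost
$$J_0(y,u)=(1-\kappa)\int_Q\chi u-\int_\Omega y(T)=D-\kappa I .$$
It is nonnegative by (24), so $(\bar y,\bar u)=(0,0)$ is a global solution. Assumptions (A1), (A3) and (A4) clearly hold.

b) Suppose that the conclusion of Theorem 2.1 holds. Then $\lambda=1$. Since $\beta'_y(t,0)=0$, (5) gives $\pi=0$ on $X$ and $\pi=-1$ on $\Omega$. Hence $\bar p=-1$, and
$$H_Q(x,t,0,u,\bar p,1)=-\kappa\,\chi(t)\,u .$$
For $t<t_0/2$, the value $\bar u=0$ does not minimize this function over $\{0,1\}$. This contradicts (6). □

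## References

[1] H. Amann, P. Quittner, Optimal control problems governed by semilinear parabolic equations with low regularity data, Adv. Differential Equations, Vol. 11 (2006), p. 1-33.

[2] V. Barbu, "Optimal Control of Variational Inequalities", Pitman, Boston, 1984.

[3] H. Brezis, W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan, Vol. 25 (1973), p. 565-590.

[4] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim., Vol. 35 (1997), p. 1297-1327.

[5] E. Casas, K. Kunisch, Optimal control of semilinear elliptic equations in measure spaces, SIAM J. Control Optim., Vol. 52 (2014), p. 339-364.

[6] E. Casas, J. P. Raymond, H. Zidani, Pontryagin's principle for local solutions of control problems with mixed control-state constraints, SIAM J. Control Optim., Vol. 39 (2000), p. 1182-1203.

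[7] E. Casas, D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, SIAM J. Control Optim., Vol. 61 (2023); arXiv:2203.12996.

[8] C. Castaing, M. Valadier, "Convex Analysis and Measurable Multifunctions", Lecture Notes in Math. 580, Springer, Berlin, 1977.

[9] D. Cioranescu, F. Murat, Un terme étrange venu d'ailleurs, in "Nonlinear Partial Differential Equations and Their Applications", Collège de France Seminar, Vol. II, Pitman, Boston, 1982, p. 98-138.

[10] F. H. Clarke, "Optimization and Nonsmooth Analysis", Wiley, New York, 1983.

[11] I. Ekeland, On the variational principle, J. Math. Anal. Appl., Vol. 47 (1974), p. 324-353.

[12] B. Hu, J. Yong, Pontryagin maximum principle for semilinear and quasilinear parabolic equations with pointwise state constraints, SIAM J. Control Optim., Vol. 33 (1995), p. 1857-1880.

[13] T. Kato, Schrödinger operators with singular potentials, Israel J. Math., Vol. 13 (1972), p. 135-148.

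[14] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, "Linear and Quasilinear Equations of Parabolic Type", Amer. Math. Soc., Providence, 1968.

[15] C. Meyer, L. M. Susu, Optimal control of nonsmooth, semilinear parabolic equations, SIAM J. Control Optim., Vol. 55 (2017), p. 2206-2234.

[16] F. Petitta, A. C. Ponce, A. Porretta, Diffuse measures and nonlinear parabolic equations, J. Evol. Equ., Vol. 11 (2011), p. 861-905.

[17] J. P. Raymond, H. Zidani, Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls, SIAM J. Control Optim., Vol. 36 (1998), p. 1853-1879.

[18] J. P. Raymond, H. Zidani, Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations, Appl. Math. Optim., Vol. 39 (1999), p. 143-177.

[19] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, Ann. Inst. Fourier, Vol. 15 (1965), p. 189-258.

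[20] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641 (2026).

[21] J. Warga, Necessary conditions without differentiability assumptions in optimal control, J. Differential Equations, Vol. 18 (1975), p. 41-62.
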